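# Systems of Generalized Mixed Equilibrium Problems under a One-Sided Hölder Condition in Banach Spaces: Existence, Algorithms, and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdioui and Chadli solved a System of Generalized Mixed Equilibrium Problems (SGMEP) whose multivalued data are Lipschitz continuous with small constants. We replace this requirement by a one-sided one: each selected value can be continued to any other point so that an $\alpha$-Hölder estimate and a strong monotonicity inequality hold together. The values need not be convex, and the Hölder constant is arbitrary. In spaces uniformly convex of power type $p$, an auxiliary principle algorithm converges strongly to a solution if $\alpha>p/(p+1)$. If $\alpha>1-1/p$, it gives approximate solutions of any accuracy, and an exact solution when the values are compact. For $\alpha=1$, a solution exists in every reflexive space. In each reflexive space of dimension at least three, the two bounds, taken at the infimal power type of an equivalent norm, cannot be lowered for exact and approximate solvability, respectively. In Hilbert spaces of dimension at least three and in infinite-dimensional $L^s$ spaces, $1<s<\infty$, we determine exactly which moduli of continuity guarantee solvability.

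## 1. Introduction and the Problem Statement

Given a closed convex set $K$ in a Banach space and a bifunction $F:K\times K\to\mathbb R$, the equilibrium problem asks for $\bar x\in K$ with
$$F(\bar x,y)\ge0\qquad\forall y\in K.\tag{1.1}$$
This format includes convex minimization, variational inequalities, and Nash games [1]. Coupled systems of such problems are often treated by the auxiliary principle [2], as in Kazmi and Khan [3], Ding and Wang [4], and Ding [5].

Mahdioui and Chadli [6, Theorem 3.5] proved strong convergence of such a method for two strongly monotone problems coupled through multivalued mappings. Their argument is a contraction argument in the manner of Nadler [7]. It requires Lipschitz continuity, a smallness condition $\Lambda<1$ on the Lipschitz constants, and parameters tending to infinity. It also uses strongly positive operators $T_i:X_i\to X_i^*$. Since $\langle T_ix,x\rangle^{1/2}$ is then an equivalent Hilbert norm, that theorem concerns only spaces isomorphic to Hilbert spaces.

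A different approach uses Donchev's relaxed one-sided Lipschitz condition [8]. Under this condition, Beyn and Rieger [9] solved inclusions in $\mathbb R^d$. Rieger and Weth [10] treated separable Hilbert spaces under a weak continuity assumption. Both papers require convex values, and their algorithms require a Lipschitz constant less than twice the absolute value of the one-sided constant.

In this paper we allow nonconvex values and drop both Lipschitz continuity and smallness. The question is then how much regularity must accompany the one-sided inequality, and the answer depends on the geometry of the space. In a Hilbert space of dimension at least three, the critical Hölder exponent is $2/3$ for closed values and $1/2$ for compact values. Existence can fail at each of these exponents.

Let $I=\{1,\dots,m\}$. For $i\in I$, let $K_i$ be a nonempty closed convex subset of a real Banach space $X_i$. Put $X=\prod X_i$ and $K=\prod K_i$, and let $E$ be a Banach space. The data are $R:K\rightrightarrows E$, $N_i:E\to X_i^*$, $w_i\in X_i^*$, $\eta_i:K_i\times K_i\to X_i$, and $F_i,\psi_i:K_i\times K_i\to\mathbb R$. Write
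$$\Phi_i(u;x_i,y_i)=F_i(x_i,y_i)+\langle N_i(u)-w_i,\eta_i(y_i,x_i)\rangle+\psi_i(x_i,y_i)-\psi_i(x_i,x_i).$$
The problem (SGMEP) is to find $\bar x\in K$ and $\bar u\in R(\bar x)$ such that
$$\Phi_i(\bar u;\bar x_i,y_i)\ge0\qquad\forall y_i\in K_i,\ i\in I.\tag{1.2}$$

### 1.1. Some Special Cases

1. Let $m=2$, $u=(u_1,v_1,u_2,v_2)$, and $R(x)=R_1(x_1)\times A_1(x_2)\times R_2(x_1)\times A_2(x_2)$, with $N_i$ depending only on $(u_i,v_i)$. Then (1.2) is the system of [6].
2. If in addition $F_i=0$ and $K_i=X_i$, it is the system of [4].
3. Let $m=1$, $K=X$, $E=X^*$, $N_1(u)=u$, $\eta_1(y,x)=y-x$, and $F_1=\psi_1=0$. Then (1.2) is the inclusion $w_1\in R(\bar x)$, of the kind studied in [9, 10].

Section 2 contains the assumptions and tools. Section 3 treats the auxiliary problem, the algorithm, and its convergence. Section 4 proves sharpness, and Section 5 compares the results with earlier ones.

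## 2. Preliminaries

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. The duality mapping is
$$J(h)=\partial(\tfrac12\|\cdot\|^2)(h)=\{g\in X^*:\langle g,h\rangle=\|h\|^2=\|g\|^2\}.$$

*Definition 2.1.* A real bifunction $G$ on a closed convex set is *admissible* if $G(x,x)=0$, $G(x,y)+G(y,x)\le0$, $G(x,\cdot)$ is convex and lower semicontinuous, and $G(\cdot,y)$ is upper semicontinuous on segments. It is *$\sigma$-strongly monotone*, with $\sigma>0$, if $G(x,y)+G(y,x)\le-\sigma\|x-y\|^2$.

The following standing assumptions are denoted by (H).

- Each $F_i$ is admissible.
- Each $\psi_i$ is continuous, convex in its second argument, and skew-symmetric, that is, $\psi_i(x,x)-\psi_i(x,y)-\psi_i(y,x)+\psi_i(y,y)\ge0$.
- Each $\eta_i$ is affine in its first argument and continuous in its second. Moreover, $\eta_i(x,y)=-\eta_i(y,x)$ and $\|\eta_i(y,x)\|\le\tau_i\|y-x\|$.
- Each $N_i$ is Lipschitz continuous, and $R$ has nonempty values and closed graph.

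The order of the arguments of $\psi_i$ varies in [6]; compare (3.4) and (3.10) there. The convexity that is needed is in the test point, as assumed here.

Given weights $d_i>0$, put
$$\Phi(u;x,y)=\sum_i d_i\Phi_i(u;x_i,y_i).$$
Each $\Phi(u;\cdot,\cdot)$ is admissible. For any equivalent norm on $X$, there is $L>0$ with
$$|\Phi(u';x,y)-\Phi(u;x,y)|\le L\|u'-u\|\,\|y-x\|.\tag{2.1}$$

*Definition 2.2.* A pair $(x,u)$ with $u\in R(x)$ is an *$r$-solution* if $\Phi(u;x,y)\ge-r\|y-x\|$ for all $y\in K$. The $0$-solutions are the solutions of (1.2). The problem is *approximately solvable* if it has an $r$-solution for every $r>0$.

*Definition 2.3.* A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\kappa(t)=\omega(t)/t$ is nonincreasing and at least $1$. The Hölder moduli are $\omega_\alpha(t)=\max\{t,t^\alpha\}$, $0<\alpha\le1$.

Condition $(C_\omega)$ holds if there are $\mu,c,d_1,\dots,d_m>0$ with the following property. For all $x,x'\in K$ and $u\in R(x)$, some $u'\in R(x')$ satisfies both
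$$\|u'-u\|\le c\,\omega(\|x'-x\|),\qquad \Phi(u;x,x')+\Phi(u';x',x)\le-\mu\|x'-x\|^2.\tag{2.2}$$
We call $u'$ a *successor* of $(x,u)$ at $x'$.

*Remark 2.4.* Condition $(C_\omega)$ survives equivalent renormings of $X$, since $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. In special case 3, the second inequality is the relaxed one-sided Lipschitz inequality for $-R$.

The constant $c$ need not be small. For example, let $X=E$ be a Hilbert space and $\Phi(u;x,y)=\langle x+u,y-x\rangle$. Let $R=S+P$, where $S$ is any single-valued monotone mapping with modulus of continuity $O(\omega)$, and $P$ has nonempty closed values and Hausdorff–Lipschitz constant less than $1$. Then $(C_\omega)$ holds.

*Definition 2.5.* A norm on $X$ is *$p$-convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^p$. Let $p(X)\in[2,\infty]$ be the infimum of the $p$ for which $X$ has an equivalent $p$-convex norm.

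The space $X$ is superreflexive exactly when $p(X)<\infty$ [11]. A norm is $p$-convex if and only if its dual norm has modulus of smoothness of power type $q$ [12]. This means that, for some $c_X$ and all $\xi\ne0$ and $\zeta$ in $X^*$,
$$\|\xi+\zeta\|+\|\xi-\zeta\|\le2\|\xi\|+c_X\|\xi\|^{1-q}\|\zeta\|^q.$$
If $\|h\|=1$ and $\langle\xi,h\rangle=\|\xi\|$, then $\|\xi+\zeta\|\ge\|\xi\|+\langle\zeta,h\rangle$, and hence
$$\|\xi-\zeta\|\le\langle\xi-\zeta,h\rangle+c_X\|\xi\|^{1-q}\|\zeta\|^q.\tag{2.3}$$

*Definition 2.6.* For a modulus $\omega$, define the nonincreasing function
$$k_p(r)=\inf\{\kappa(t):t>0,\ t\kappa(t)^p\le r\},\qquad\inf\emptyset=\infty,$$
and consider the conditions
$$(A_p)\quad\liminf_{t\downarrow0}\frac{\omega(t)}{t^{1/q}}=0,\qquad\qquad(B_p)\quad\int_0^1k_p(r)\,dr<\infty.$$

We have $t\le t\kappa(t)^p=(\omega(t)/t^{1/q})^p$. Thus $(A_p)$ says that $k_p$ is finite on $(0,\infty)$, and $(B_p)$ implies $(A_p)$.

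For $\omega_\alpha$, put $\gamma=p(1-\alpha)$. If $\gamma<1$, then $k_p(r)=r^{-(1-\alpha)/(1-\gamma)}$ for $r\le1$. Consequently,
$$(A_p)\iff\alpha>1-\frac1p,\qquad(B_p)\iff\alpha>\frac p{p+1}.\tag{2.4}$$

We next record a form of Minty's lemma.

**Lemma 2.7.** *Let $G$ be admissible on $K$, $x\in K$, and $r\ge0$. Then $G(x,y)\ge-r\|y-x\|$ for all $y\in K$ if and only if $G(y,x)\le r\|y-x\|$ for all $y\in K$.*

*Proof.* Monotonicity gives one implication. For the other, put $y_s=x+s(y-x)$. Then
$$0=G(y_s,y_s)\le sG(y_s,y)+(1-s)sr\|y-x\|.$$
Divide by $s$ and let $s\downarrow0$. ∎

**Lemma 2.8.** *Assume (H). If $(x^n,u^n)$ is an $r_n$-solution and $(x^n,u^n,r_n)\to(x,u,r)$, then $(x,u)$ is an $r$-solution.*

*Proof.* The graph of $R$ is closed, so $u\in R(x)$. By monotonicity and (2.1),
$$\Phi(u;y,x^n)\le(r_n+L\|u^n-u\|)\|y-x^n\|.$$
Take the lower limit and apply Lemma 2.7. ∎

We shall also use the Moreau–Rockafellar sum rule in the following form. Let $f$ be convex on $K$ and $\varphi$ convex and continuous on $X$. If $z$ minimizes $f+\varphi$ on $K$, then some $g\in\partial\varphi(z)$ satisfies
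$$f(y)-f(z)+\langle g,y-z\rangle\ge0\qquad\forall y\in K.\tag{2.5}$$

Finally, a *unit martingale* is a martingale $(M_k)$ on a finite probability space with $M_0=0$ and $\|M_k-M_{k-1}\|\le1$. The next result is due to Pisier [11]; see [13, Section 4] for this form of the hypothesis.

**Lemma 2.9.** *Let $Z$ be a Banach space and $1/2<\theta<1$. Suppose that $\mathbb E\|M_n\|\le Dn^\theta$ for some $D$, all $n$, and all unit martingales in $Z^*$. Then, for every $s\in(1,1/\theta)$, the space $Z^*$ has an equivalent norm with modulus of smoothness of power type $s$. In particular, $p(Z)\le1/(1-\theta)$.*

## 3. Approximation by an Auxiliary Principle

For $x\in K$, $u\in E$, and $\rho>0$, the auxiliary problem is to find $z\in K$ and $g\in J(z-x)$ such that
$$\rho\,\Phi(u;z,y)+\langle g,y-z\rangle\ge0\qquad\forall y\in K.\tag{AP}$$
Any equivalent norm on $X$ may be used. For the norm $(\sum d_i\|x_i\|^2)^{1/2}$, which is $p$-convex when every $X_i$ is [12], (AP) splits into $m$ independent problems. Whenever $(C_\omega)$ is assumed in this section, we rescale the norm of $E$ so that $c=1$.

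**Theorem 3.1.** *If $X$ is reflexive and (H) holds, then (AP) has a solution.*

*Proof.* The bifunction
$$G(z,y)=\rho\Phi(u;z,y)+\tfrac12\|y-x\|^2-\tfrac12\|z-x\|^2$$
is admissible. The sets $S(y)=\{z\in K:G(y,z)\le0\}$ are closed and convex. Since $\Phi(u;x,\cdot)$ has a continuous affine minorant, $S(x)$ is bounded, hence weakly compact.

A convex combination $z$ of $y_1,\dots,y_n$ belongs to some $S(y_k)$. Otherwise $G(z,y_k)<0$ for every $k$, which gives $G(z,z)<0$. By Fan's KKM lemma [14], the sets $S(y)$ have a common point $z$. Lemma 2.7 gives $G(z,\cdot)\ge0$, and (2.5) supplies $g$. ∎

The next lemma describes the effect of one auxiliary step.

**Lemma 3.2.** *Assume (H) and $(C_\omega)$. Let $u\in R(x)$, let $(z,g)$ solve (AP), and let $u'$ be a successor of $(x,u)$ at $z$. Put $\delta=\|z-x\|$ and $\xi=g/\rho$. Then there is $\zeta\in X^*$ with $\|\zeta\|\le L\omega(\delta)$ such that $(z,u')$ is a $\|\xi-\zeta\|$-solution. If $(x,u)$ is an $r$-solution, then also*
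$$\|\xi\|=\delta/\rho\le r,\qquad\langle\xi-\zeta,z-x\rangle\le r\delta-\mu\delta^2.\tag{3.1}$$

*Proof.* The function $f=\Phi(u';z,\cdot)-\Phi(u;z,\cdot)$ is affine and vanishes at $z$. By (2.1), $z$ minimizes $f+L\omega(\delta)\|\cdot-z\|$ on $K$. Hence (2.5) gives $\zeta$ with $\|\zeta\|\le L\omega(\delta)$ and $f(y)\ge\langle\zeta,y-z\rangle$ on $K$. Together with (AP), this yields
$$\Phi(u';z,y)\ge-\langle\xi-\zeta,y-z\rangle\qquad\forall y\in K,\tag{3.2}$$
which proves the first assertion.

Now let $(x,u)$ be an $r$-solution, so that $\Phi(u;x,z)\ge-r\delta$. By (AP), $\Phi(u;z,x)\ge\delta^2/\rho$, and monotonicity gives $\delta/\rho\le r$. Finally, (3.2) with $y=x$ and (2.2) give
$$-r\delta+\langle\xi-\zeta,z-x\rangle\le\Phi(u;x,z)+\Phi(u';z,x)\le-\mu\delta^2.$$
∎

*Algorithm 3.3.* Let $X$ be $p$-convex, and assume (H), $(C_\omega)$, and $(A_p)$. Put
$$\Gamma=\max\{2L+\mu/2,\ 2(4c_XL^q/\mu)^{p-1}\}.$$
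Start from an $r_0$-solution $(x^0,u^0)$ with $r_0>0$. By Lemma 3.2, one auxiliary step from any point of the graph of $R$ provides such a pair. For $n\ge0$, define
$$t_n=\max\{t>0:\Gamma t\kappa(t)^p\le r_n\},\qquad\rho_n=\frac{t_n}{r_n},\qquad r_{n+1}=r_n-\frac{\mu t_n}4.\tag{3.3}$$
Let $x^{n+1}$ solve (AP) for $(x^n,u^n,\rho_n)$, and let $u^{n+1}$ be any successor of $(x^n,u^n)$ at $x^{n+1}$.

The maximum in (3.3) exists by $(A_p)$, continuity, and $\kappa\ge1$. Since $t_n\le r_n/\Gamma$, we have $r_{n+1}\ge r_n/2>0$. We can now state the main convergence result.

**Theorem 3.4.** *Let $X$ be $p$-convex, and assume (H), $(C_\omega)$, and $(A_p)$. The sequences of Algorithm 3.3 have the following properties.*

(a) *Each $(x^n,u^n)$ is an $r_n$-solution, and $r_n\downarrow0$. The sequence $(x^n)$ converges to some $\bar x\in K$, with $\|x^n-\bar x\|\le4r_n/\mu$.*

(b) *If $R(\bar x)$ is compact, then $(u^n)$ has a strong cluster point, and $(\bar x,\bar u)$ solves (1.2) for every such point $\bar u$.*

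(c) *If $(B_p)$ holds, then, without any compactness, $(u^n)$ converges strongly to some $\bar u$, the pair $(\bar x,\bar u)$ solves (1.2), and*
$$\|u^n-\bar u\|\le\frac4\mu\int_0^{r_n}k_p(r/\Gamma)\,dr.$$

*Proof.* (a) Suppose that $(x^n,u^n)$ is an $r_n$-solution. Write $r=r_n$, $t=t_n$, and $\kappa=\kappa(t_n)$, and apply Lemma 3.2. It gives
$$\delta\le t,\qquad\|\xi\|=r\delta/t,\qquad\|\zeta\|\le Lt\kappa.$$
To continue the induction, we must show that $\|\xi-\zeta\|\le r-\mu t/4$.

If $\delta<t/2$, we use $t\le t\kappa\le r/\Gamma$ to obtain
$$\|\xi-\zeta\|+\frac{\mu t}4\le\frac r2+\Big(L+\frac\mu4\Big)\frac r\Gamma\le r.$$

If $\delta\ge t/2$, then $\|\xi\|\ge r/2$. Apply (2.3) with $h=(x^{n+1}-x^n)/\delta$, and then (3.1). Since $p(q-1)=q$,
$$\|\xi-\zeta\|\le r-\frac{\mu t}2+c_X\Big(\frac r2\Big)^{1-q}(Lt\kappa)^q=r-\frac{\mu t}2+c_XL^qt\Big(\frac{2t\kappa^p}r\Big)^{q-1}.$$
The last term is at most $c_XL^qt(2/\Gamma)^{q-1}\le\mu t/4$. This completes the induction.

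By (3.3), $\sum_{k\ge n}t_k\le4r_n/\mu$. As $\|x^{k+1}-x^k\|\le t_k$, the convergence of $(x^n)$ and the error bound follow. If $\inf r_n>0$, then $(A_p)$ and (3.3) give $\inf t_n>0$, which contradicts summability. Thus $r_n\to0$.

(b) By (2.2), $\operatorname{dist}(u^n,R(\bar x))\le\omega(\|x^n-\bar x\|)\to0$. Compactness gives a cluster point, and Lemma 2.8 applies.

(c) Since $\kappa$ is nonincreasing, $\kappa(t_n)=k_p(r_n/\Gamma)$. Therefore
$$\|u^{n+1}-u^n\|\le t_n\kappa(t_n)=\frac4\mu(r_n-r_{n+1})k_p(r_n/\Gamma)\le\frac4\mu\int_{r_{n+1}}^{r_n}k_p(r/\Gamma)\,dr.$$
Sum these inequalities and apply Lemma 2.8. ∎

*Remark 3.5.* For $\omega(t)=t$, the step is the constant $1/\Gamma$ and the convergence is linear. For $\omega_\alpha$ with $0<\gamma=p(1-\alpha)<1$, eventually
$$r_{n+1}=r_n-\frac\mu4(r_n/\Gamma)^{1/(1-\gamma)}.$$
The increments of $r_n^{-\gamma/(1-\gamma)}$ are then bounded below by a positive constant. Hence $\|x^n-\bar x\|=O(n^{-(1-\gamma)/\gamma})$.

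In the Lipschitz case, existence does not require uniform convexity.

**Theorem 3.6.** *Let $X$ be reflexive. If (H) and $(C_\omega)$ hold with $\omega(t)=t$, then (1.2) has a solution.*

*Proof.* By the theorems of Troyanski and Asplund [15], we may assume that $X$ and $X^*$ are both locally uniformly convex. The dual norm is then $C^1$ away from $0$. Also, weak convergence in $X^*$ together with convergence of the norms implies strong convergence.

On the graph of $R$, let $\varrho(x,u)\in[0,\infty]$ be the least $r$ for which $(x,u)$ is an $r$-solution. This function is lower semicontinuous by Lemma 2.8, and it is finite somewhere by Theorem 3.1 and Lemma 3.2. Ekeland's principle [16] gives $(x,u)$ with $r=\varrho(x,u)<\infty$ such that
$$\varrho(x',u')\ge r-\tfrac\mu4(\|x'-x\|+\|u'-u\|)\tag{3.4}$$
throughout the graph.

Suppose that $r>0$. Apply Lemma 3.2 at $(x,u)$ with $\rho=1/n$, obtaining $z_n,\delta_n,\xi_n,\zeta_n$. Then $\|\xi_n\|\le r$ and $\delta_n\le r/n$. Moreover $\delta_n>0$, since otherwise (AP) would give $r=0$.

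Pass to a subsequence with $\xi_n\rightharpoonup\xi$. By monotonicity and (AP), $\Phi(u;y,z_n)\le\langle\xi_n,y-z_n\rangle$. In the limit, $\Phi(u;y,x)\le\|\xi\|\|y-x\|$, so Lemma 2.7 gives $\|\xi\|\ge r$. It follows that $\xi_n\to\xi\ne0$ strongly.

The derivative of the dual norm at $\xi_n$ is $h_n=(z_n-x)/\delta_n$, and $\|\zeta_n\|\le L\delta_n$. By the $C^1$ property and (3.1),
$$\|\xi_n-\zeta_n\|=\langle\xi_n-\zeta_n,h_n\rangle+o(\delta_n)\le r-\mu\delta_n+o(\delta_n).$$
But (3.4) gives $\|\xi_n-\zeta_n\|\ge r-\mu\delta_n/2$, a contradiction. ∎

We now connect these results with [6]. Say that (S) holds if each $F_i$ is $\sigma_i$-strongly monotone and there are $c'>0$ and $\ell_{ij}\ge0$ with two properties. First, the matrix $(\ell_{ij}/\sigma_i)$ has spectral radius less than $1$. Second, for all $x,x'\in K$ and $u\in R(x)$, some $u'\in R(x')$ satisfies
$$\|u'-u\|\le c'\|x'-x\|,\qquad\tau_i\|N_i(u')-N_i(u)\|\le\sum_j\ell_{ij}\|x_j'-x_j\|\quad(i\in I).\tag{3.5}$$

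**Theorem 3.7.** *Assume (H) and (S).*

(a) *Condition $(C_\omega)$ holds with $\omega(t)=t$.*

(b) *Let $x^n\in K$ and $u^n\in R(x^n)$, and put $h_i^n=x_i^{n+1}-x_i^n$. Suppose that*
$$\rho_i^n\Phi_i(u^n;x_i^{n+1},y_i)+\langle g_i^n,y_i-x_i^{n+1}\rangle\ge0\qquad\forall y_i\in K_i,$$
*where $\rho_i^n>0$, $\langle g_i^n,h_i^n\rangle\ge a_i\|h_i^n\|^2$, and $\|g_i^n\|\le b_i\|h_i^n\|$, with $0<a_i\le b_i$. Suppose that consecutive pairs satisfy (3.5) for large $n$, and that for each $i$*
$$\sum_n\rho_i^n=\infty,\qquad(b_i-a_i)/\rho_i^n\to0.$$
*Then $(x^n,u^n)$ converges strongly to a solution of (1.2).*

*Proof.* The matrix $Q=\operatorname{diag}(\sigma_i)-(\ell_{ij})$ has nonpositive off-diagonal entries, and $Q^{-1}\ge0$ by the Neumann series. For such a matrix there is a positive diagonal matrix $D=\operatorname{diag}(d_i)$ with $DQ+Q^{\mathsf T}D$ positive definite [17, Chapter 6].

(a) Choose $u'$ by (3.5) and put $\delta_i=\|x_i'-x_i\|$. Then
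$$\Phi_i(u;x_i,x_i')+\Phi_i(u';x_i',x_i)\le-\delta_i(Q\delta)_i.$$
Multiplying by $d_i$ and summing gives (2.2).

(b) Put $\delta_i^n=\|h_i^n\|$ and $r_i^{n+1}=b_i\delta_i^n/\rho_i^n+\sum_j\ell_{ij}\delta_j^n$. For large $n$, the auxiliary inequality and (3.5) give
$$\Phi_i(u^n;x_i^n,y_i)\ge-r_i^n\|y_i-x_i^n\|\qquad\forall y_i\in K_i.\tag{3.6}$$
Add (3.6) at $y_i=x_i^{n+1}$ to the inequality $\Phi_i(u^n;x_i^{n+1},x_i^n)\ge a_i(\delta_i^n)^2/\rho_i^n$. Strong monotonicity yields $(\sigma_i+a_i/\rho_i^n)\delta_i^n\le r_i^n$. Hence
$$r_i^{n+1}\le r_i^n-(Q\delta^n)_i+(b_i-a_i)\delta_i^n/\rho_i^n.$$

Let $\lambda\ge0$ solve $Q^{\mathsf T}\lambda=(1,\dots,1)^{\mathsf T}$. For large $n$,
$$\lambda\cdot r^{n+1}\le\lambda\cdot r^n-\tfrac12\sum_i\delta_i^n.$$
Thus $\sum_n\delta_i^n<\infty$, and both $(x^n)$ and $(u^n)$ converge. Since $\sum_n\rho_i^n=\infty$, we also have $\liminf_n r_i^n=0$ for each $i$. The proof of Lemma 2.8, applied to (3.6) separately for each $i$, shows that the limit is a solution. ∎

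*Remark 3.8.* In the notation of [6, Theorem 3.5], Nadler's selection lemma gives (3.5) with
$$(\ell_{ij}/\sigma_i)=(1+\varepsilon)\begin{pmatrix}\theta_1&\vartheta_1\\ \theta_2&\vartheta_2\end{pmatrix}$$
for any $\varepsilon>0$. Its largest column sum is $(1+\varepsilon)\Lambda$, so $\Lambda<1$ implies (S). The algorithm of [6] is the case $g_i^n=T_i^*h_i^n$, $\rho_i^n\to\infty$, of Theorem 3.7(b).

In arbitrary reflexive spaces, Theorem 3.1 allows us to take $g_i^n\in J(h_i^n)$ instead. Then $a_i=b_i=1$, and only $\sum_n\rho_i^n=\infty$ is needed.

## 4. Sharpness of the Assumptions

**Theorem 4.1.** *Let $X$ be a Banach space and $\omega$ a modulus. Suppose that one of the following holds:*

(i) *$p=2$ and $\dim X\ge3$;*

(ii) *$p>2$ and $X$ contains a complemented copy of $\ell_p$;*

(iii) *$2<p<p(X)$.*

*If $(A_p)$ fails, some problem (1.2) in $X$ satisfies (H) and $(C_\omega)$ but is not approximately solvable. If $(B_p)$ fails, some problem (1.2) in $X$ satisfies (H) and $(C_\omega)$ but has no solution.*

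*In both examples $m=1$. In case (i), $F_1$ is strongly monotone, $R$ has bounded range, and the first example has compact values.*

The examples are built from a configuration in which successors can keep away from the origin by moving transversally to the step.

*Definition 4.2.* A *$p$-obstacle* in a Banach space $Z$ consists of an equivalent norm $|\cdot|$ on $Z^*$, a bounded monotone linear operator $D:Z\to Z^*$, a mapping $C:Z\rightrightarrows Z^*$ with closed graph, and constants $\mu,c>0$, with the following properties.

Each $C(x)$ contains a point $v$ with $|Dx+v|\ge1$. Moreover, whenever $v\in C(x)$, $0<r\le\min\{1,|Dx+v|\}$, $x'=x+h$, and $t=\|h\|>0$, there are $v',v''\in C(x')$ such that
$$\begin{gathered}
\langle Dh+v'-v,h\rangle\ge\mu t^2,\qquad|v'-v|\le ct,\qquad|Dx'+v'|\ge r-2t,\\
\langle v''-v',h\rangle=0,\qquad|v''-v'|\le c(t+r^{1/p}t^{1/q}),\qquad|Dx'+v''|\ge r.
\end{gathered}$$

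**Lemma 4.3.** *Euclidean $\mathbb R^3$ has a $2$-obstacle with $D$ the identity and $C$ of bounded range.*

*Proof.* Let $U$ be the closed unit ball, and put
$$\pi(x)=\frac{x}{\max\{4,|x|\}},\qquad P_x=\mathrm{Id}-\pi(x)\otimes\pi(x),\qquad C(x)=5U+P_xU.$$
The mapping $\pi$ is $1/4$-Lipschitz with values in $U$, so $\|P_{x'}-P_x\|\le t/2$. The graph of $C$ is closed, and $5U\subset C(x)\subset6U$.

For $v=b+P_xb'$ with $b\in5U$ and $b'\in U$, take $v'=b+P_{x'}b'$. Then
$$|v'-v|\le t/2,\qquad\langle h+v'-v,h\rangle\ge t^2/2,\qquad|x'+v'|\ge r-3t/2.$$
If $|x'+v'|\ge r$, put $v''=v'$. Otherwise, choose a unit vector $e$ orthogonal to $x'$ and $h$, with $\langle e,x'+v'\rangle\ge0$. Put $v''=v'+\lambda e$, where $\lambda>0$ is chosen so that $|x'+v''|=r$. Then
$$\lambda^2\le r^2-|x'+v'|^2\le3rt.$$

It remains to check that $v''\in C(x')$. If $|x'|\le4$, then $|v''|\le5$. Otherwise $P=P_{x'}$ is the orthogonal projection onto $(x')^\perp$, and
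$$v''=(\mathrm{Id}-P)b+P(x'+v'')\in5U+PU.$$
∎

For general spaces we need a dual norm that lacks smoothness at every point and every small scale. The construction adapts Pisier's martingale method [11], which was designed to produce smooth norms.

**Lemma 4.4.** *Suppose that $Z=\ell_p$, or that $2<p<p(Z)$. Then there are an equivalent norm $|\cdot|\le\|\cdot\|$ on $Z^*$ and constants $c,\varepsilon_0>0$ with the following property. For $|a|=1$, $h\in Z\setminus\{0\}$, and $0<\varepsilon\le\varepsilon_0$, some $b\in Z^*$ satisfies*
$$\langle b-a,h\rangle=0,\qquad|b-a|\le c\varepsilon^{1/q},\qquad|b|\ge1+\varepsilon.\tag{4.1}$$

*Proof.* If $Z=\ell_p$, use the norm of $\ell_q$ and $\varepsilon_0=1$. Choose $w$ supported on two coordinates, with $\langle w,h\rangle=0$ and $|w|^q=4\varepsilon$. As these coordinates tend to infinity, $|a+w|^q\to1+4\varepsilon>(1+\varepsilon)^q$. Thus $b=a+w$ works for sufficiently distant coordinates.

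Now let $2<p<p_1<p(Z)$. Put $\theta=1-1/p_1>1/q>1/2$ and $Y=Z^*$. Let $\Theta_n$ be the supremum of $\mathbb E\|M_n\|$ over unit martingales in $Y$. This sequence is nondecreasing and subadditive, and $\Theta_1=1$.

*Step 1: $\Theta_n>n^\theta/5$ for all large $n$.* Define $V_k(a)=\sup\mathbb E\|a+M_k\|$, the supremum being over unit martingales. Each $V_k$ is $1$-Lipschitz. Concatenation of martingales gives $\mathbb EV_k(a+d)\le V_{k+1}(a)$ for every finitely valued, mean-zero $d$ with $\|d\|\le1$.

For a unit martingale $M$, the process $V_{l-k}(M_k)$, $0\le k\le l$, is therefore a supermartingale from $\Theta_l$ to $\|M_l\|$. Its martingale part has increments bounded by $2$. Azuma's inequality gives
$$\mathbb P(\|M_l\|>\Theta_l+l^\theta)\le\exp(-l^{2\theta-1}/8).$$

Cut a unit martingale of length $nl$ into $n$ blocks of length $l$. Split each block sum according to whether its norm exceeds $\Theta_l+l^\theta$, and center both parts conditionally on the preceding blocks. This gives
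$$\Theta_{nl}\le2(\Theta_l+l^\theta)\Theta_n+2nl\exp(-l^{2\theta-1}/8).$$
There is $n_0\ge2$ such that the last term is at most $1$ whenever $l\ge n\ge n_0$.

Suppose that $\Theta_n\le n^\theta/5$ for some $n\ge n_0$. Then $n^\theta\ge5$, and induction gives $\Theta_l\le l^\theta$ for $l=n,n^2,n^3,\dots$. By monotonicity, $\Theta_l\le n^\theta l^\theta$ for all $l$. Lemma 2.9 now gives $p(Z)\le p_1$, a contradiction. Enlarging $n_0$, we may also assume that $\Theta_n\ge10\sqrt n$ for $n\ge n_0$.

*Step 2: one scale.* Fix $n\ge n_0$, and put $s=45/\Theta_n$ and $\beta=1-1/n$. Define
$$|a|_n=\sup\ \beta^k\,\mathbb E\|a+sf(a)M_k\|.$$
The supremum is over $k\ge0$, norm-one functionals $f\in Y^*$, and unit martingales with values in $\ker f$. It is a supremum of seminorms. Since $\Theta_k\le(1+k/n)\Theta_n$ and $\beta^k(1+k/n)\le1$, we have $|a|_n\le46\|a\|$.

For a lower bound, let $\|a\|=\|f\|=f(a)=1$, and choose $M$ with $\mathbb E\|M_n\|\ge\Theta_n/2$. Then $\widetilde M=(M-f(M)a)/2$ is a unit martingale in $\ker f$. As $\mathbb E|f(M_n)|\le\sqrt n$, we have $\mathbb E\|\widetilde M_n\|\ge\Theta_n/5$. Using $\beta^n\ge1/4$, we get $|a|_n\ge(9-1)/4=2$. Thus
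$$2\|a\|\le|a|_n\le46\|a\|\qquad\forall a\in Y.$$

For $a\ne0$, choose $(k,f,M)$ whose value in the supremum exceeds $(1-1/(2n))|a|_n$. The lower bound forces $k\ge1$. Put $w=sf(a)M_1$. Then $\mathbb Ew=0$ and $f(a+w)=f(a)$. Conditioning on the first step gives
$$\mathbb E|a+w|_n\ge\beta^{k-1}\mathbb E\|a+sf(a)M_k\|\ge\Big(1+\frac1{2n}\Big)|a|_n.$$
Consequently,
$$\mathbb E|a+w|_n\ge|a|_n+\frac{\|a\|}n,\qquad\|w\|\le225\,n^{-\theta}\|a\|.\tag{4.2}$$

*Step 3: all scales.* Put
$$|a|=\lambda\sum_{2^k\ge n_0}k^{-2}|a|_{2^k},$$
with $\lambda>0$ so small that $|\cdot|\le\|\cdot\|$. Let $|a|=1$, and let $\varepsilon$ be small. Take the largest $k$ with $\lambda k^{-2}2^{-k}\ge\varepsilon$. Apply (4.2) to the $k$th term and Jensen's inequality to the others. Since $\theta>1/q$, we obtain a finitely valued $w$ with
$$\mathbb Ew=0,\qquad|w|\le c_1\varepsilon^{1/q},\qquad\mathbb E|a+w|\ge1+\varepsilon,$$
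where $c_1$ does not depend on $a$ or $\varepsilon$.

*Step 4: the constraint.* Normalize $h$ to have norm one as a functional on $(Y,|\cdot|)$. If $|\langle a,h\rangle|\le1/4$, choose $e$ with $|e|\le2$ and $\langle e,h\rangle=1$, and put
$$b=a+2\varepsilon(a-\langle a,h\rangle e).$$
Then $\langle b-a,h\rangle=0$, $|b|\ge1+\varepsilon$, and $|b-a|\le3\varepsilon$.

Otherwise, put $\nu=\langle a+w,h\rangle/\langle a,h\rangle$. Then $\mathbb E\nu=1$, and $|\nu-1|\le4|w|\le1/2$ if $\varepsilon_0$ is small enough. Since $\mathbb E(|a+w|-(1+\varepsilon)\nu)\ge0$, there is an outcome at which $b=(a+w)/\nu$ satisfies $|b|\ge1+\varepsilon$. At that outcome $\langle b-a,h\rangle=0$ and $|b-a|\le10|w|$. This proves (4.1). ∎

**Lemma 4.5.** *Under the assumptions of Lemma 4.4, $Z$ has a $p$-obstacle.*

*Proof.* Take the norm of Lemma 4.4, $D=0$, and $C(x)=Z^*$. Put $v'=v+g$ with $g\in J(h)$. Then $\langle v'-v,h\rangle=t^2$ and $|v'-v|\le t$. If $|v'|\ge r$, put $v''=v'$. Otherwise $0<r-|v'|\le t$.

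If $r-|v'|\le\varepsilon_0|v'|$, apply (4.1) with $a=v'/|v'|$ and $\varepsilon=(r-|v'|)/|v'|$. Then $v''=|v'|b$ satisfies $|v''|\ge r$ and $|v''-v'|\le cr^{1/p}t^{1/q}$.

In the remaining case, $r\le(1+1/\varepsilon_0)t$. Take $v''=v'+w$, where $\langle w,h\rangle=0$ and $|w|=2r$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.5, a complemented subspace $Z$ of $X$ has a $p$-obstacle. Extend functionals from $Z$ to $X$ by composing with a bounded projection. Take
$$K=Z,\qquad F_1(x,y)=\langle Dx,y-x\rangle,\qquad\eta_1(y,x)=y-x,\qquad\psi_1=0,\qquad w_1=0.$$
Below, $u$ has a component $v\in Z^*$, and we set $N_1(u)=v$. Thus $\Phi(u;x,y)=\langle Dx+v,y-x\rangle$, and an $r$-solution is characterized by $\|Dx+v\|_{Z^*}\le r$. Both $v'$ and $v''$ of Definition 4.2 satisfy the second inequality in (2.2).

Suppose that $(A_p)$ fails. Then $t+t^{1/q}$ is bounded by a constant multiple of $\omega(t)$ on $(0,\infty)$. Define
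$$R(x)=\{v\in C(x):|Dx+v|\ge1\}.$$
This mapping has nonempty values and closed graph. The point $v''$ obtained with $r=1$ is a successor. There is no $r$-solution for small $r$.

Suppose that $(B_p)$ fails. Put
$$\phi(r)=\int_{\min\{r,1\}}^1k_p(s)\,ds\in[0,\infty].$$
This function is nonincreasing and right-continuous, hence lower semicontinuous, and $\phi(0)=\infty$.

Let $\chi:[0,\infty)\to\ell_2$ be the piecewise affine path with $\chi(n)=e_n$, where $(e_n)_{n\ge0}$ is orthonormal. It is Lipschitz, satisfies $1/\sqrt2\le\|\chi(s)\|\le1$, and tends weakly to $0$ as $s\to\infty$. Hence $\chi(s_n)$ can converge strongly only if $(s_n)$ is bounded. It follows that
$$R(x)=\{(v,\chi(s)):v\in C(x),\ \phi(|Dx+v|)\le s<\infty\}\subset Z^*\times\ell_2$$
has closed graph. Its values are nonempty. There is no solution, because $\phi(0)=\infty$.

To verify $(C_\omega)$, take $(v,\chi(s))\in R(x)$ and put $r=\min\{1,|Dx+v|\}>0$.

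If $r\le4t\kappa(t)^p$, then $r^{1/p}t^{1/q}\le2\omega(t)$. Thus $(v'',\chi(s))$ is a successor.

If $r>4t\kappa(t)^p$, then $r-2t>r/2>t\kappa(t)^p$. Therefore $k_p\le\kappa(t)$ on $[r-2t,r]$, and
$$\phi(|Dx'+v'|)\le\phi(r-2t)\le s+2\omega(t).$$
Thus $(v',\chi(s+2\omega(t)))$ is a successor.

The additional assertions in case (i) follow from Lemma 4.3. ∎

**Corollary 4.6.** *Let $X$ be reflexive with $\dim X\ge3$, and put $\bar p=p(X)$. Consider all problems (1.2) in $X$ satisfying (H) and $(C_\omega)$.*

(a) *For $\omega=\omega_\alpha$, all of them are solvable if $\alpha>\bar p/(\bar p+1)$ or $\alpha=1$. Some are not if $\alpha<\bar p/(\bar p+1)$. The quotient is read as $1$ when $\bar p=\infty$.*

(b) *For $\omega=\omega_\alpha$, all of them are approximately solvable if $\alpha>1-1/\bar p$. Some are not if $\alpha<1-1/\bar p$.*

(c) *Some exponent $\alpha<1$ guarantees solvability if and only if $X$ is superreflexive.*

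(d) *Let $X$ be a Hilbert space and $p=2$, or an infinite-dimensional $L^s$ space, $1<s<\infty$, and $p=\max\{2,s\}$. Then all these problems are solvable if and only if $(B_p)$ holds. They are all approximately solvable if and only if $(A_p)$ holds.*

*Proof.* The positive assertions follow from Theorems 3.4 and 3.6, Remark 2.4, and (2.4). For the negative assertions in (a) and (b), use Theorem 4.1(i) if $\bar p=2$. Otherwise, use Theorem 4.1(iii) with $p<\bar p$ sufficiently close to $\bar p$, or sufficiently large if $\bar p=\infty$. Part (c) follows from (a).

The spaces in (d) are $p$-convex, and an infinite-dimensional $L^s$ contains a complemented copy of $\ell_s$. Thus cases (i) and (ii) of Theorem 4.1 give necessity. ∎

## 5. Commentaries

1. By Remark 3.8 and Theorem 3.7(a), the hypotheses of [6, Theorem 3.5] imply those of Theorem 3.4(c), after renorming, with $p=2$ and $\alpha=1$. Theorem 3.4 needs neither Lipschitz continuity of $R$, nor the condition $\Lambda<1$, nor Hilbert structure. It also permits any finite number of blocks and gives error bounds. Theorem 3.7(b) contains the convergence statement of [6] for the algorithm used there.

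2. Spectral radius conditions like the one in (S) are familiar from fixed point theory for systems [18] and from proximal best-response methods [19]. We do not claim that idea. The main contributions here are Theorems 3.4, 3.6, and 4.1.

3. The existence theorems of [9, 10] use convex values and need no Hölder estimate, so they are not special cases of ours. Theorem 4.1(i) shows that convexity cannot simply be omitted from them. Existence can fail in $\mathbb R^3$ for compact values with $1/2$-Hölder successors.

4. The same successor must satisfy both inequalities in (2.2). Algorithm 3.3 assumes that successors can be selected and that the constants in (3.3) are known. For $p>2$, our counterexamples have unbounded values and $F_1=0$. We have not determined the best exponent for compact values when $p(X)>2$, or the behavior at the critical exponents in a general superreflexive space.

## References

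[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] G. Cohen, "Auxiliary problem principle extended to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 59, pp. 325–333, 1988.

[3] K. R. Kazmi and F. A. Khan, "Auxiliary problems and algorithm for a system of generalized variational-like inequality problems," *Applied Mathematics and Computation*, vol. 187, pp. 789–796, 2007.

[4] X. P. Ding and Z. B. Wang, "The auxiliary principle and an algorithm for a system of generalized set-valued mixed variational-like inequality problems in Banach spaces," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 2876–2883, 2010.

[5] X. P. Ding, "Auxiliary principle and approximation solvability for system of new generalized mixed equilibrium problems in reflexive Banach spaces," *Applied Mathematics and Mechanics*, vol. 32, pp. 231–240, 2011.

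[6] H. Mahdioui and O. Chadli, "On a system of generalized mixed equilibrium problems involving variational-like inequalities in Banach spaces: existence and algorithmic aspects," *Advances in Operations Research*, vol. 2012, Article ID 843486, 2012.

[7] S. B. Nadler, "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[8] T. Donchev, "Qualitative properties of a class of differential inclusions," *Glasnik Matematički*, vol. 31(51), pp. 269–276, 1996.

[9] W.-J. Beyn and J. Rieger, "A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions," arXiv:1308.3639.

[10] J. Rieger and T. Weth, "On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces," arXiv:1501.00380.

[11] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.

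[12] T. Figiel, "On the moduli of convexity and smoothness," *Studia Mathematica*, vol. 56, pp. 121–155, 1976.

[13] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," *Advances in Neural Information Processing Systems*, vol. 24, 2011; arXiv:1107.4080.

[14] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[15] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[16] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[18] R. Precup, "The role of matrices that are convergent to zero in the study of semilinear operator systems," *Mathematical and Computer Modelling*, vol. 49, pp. 703–708, 2009.

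[19] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," *IEEE Transactions on Information Theory*, vol. 60, pp. 4197–4231, 2014.
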